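\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\bA}{\mathbb A}\newcommand{\bB}{\mathbb B}\newcommand{\bT}{\mathbb T}
\newcommand{\E}{\mathbb E}\newcommand{\bR}{\mathbb R}\newcommand{\bP}{\mathbb P}
\newcommand{\ep}{\mathsf e}\newcommand{\mm}{\mathsf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Secure Gaussian Source Coding with an Access Structure\\ When Compromised Users Lie}
\author{Claude}
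\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is compressed into a public database, and users observe it through independent Gaussian noises. Authorized sets of users must recover the source within distortion $D$, and leakage to unauthorized sets must be small. The optimal rate-leakage trade-off is known when compromised users only eavesdrop. We study the case where they also falsify their observations. If they do not see the honest users' observations, then lies can be detected and corrected at no cost in rate or leakage, for every access structure. If they see everything, and any single user may be compromised, then we find the exact region for detection in two cases: for arbitrary noise variances when $D$ is below an explicit level, and for all $D$ when the variances are equal and at most $f$ users lie. The latter region has a phase transition. Below a critical distortion, side information still helps to decode, but its estimation gain disappears entirely. For correction at small $D$, when no user is indispensable, we determine the region to within $O(D^2)$ bits. The converses use optimal transport to construct attacks against arbitrary codes.
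\end{abstract}

\section{Introduction}
Secret sharing \cite{Shamir} protects stored data against the compromise of some servers. ZivariFard and Chou \cite{ZC} proposed an alternative that needs no secure channels. A Gaussian source is compressed into a public database, and a set of users recovers it by pooling correlated side information. They found the optimal trade-off between storage rate and leakage for every access structure. In their model, a compromised user discloses its observation to the adversary but still contributes that observation faithfully. An adversary who controls a server can also change what the server reports, and the decoder of \cite{ZC} then has no guarantee.

\subsection{Problem overview}
We ask what it costs to withstand such users. We keep the source, the database and the leakage measure of \cite{ZC}, with independent noises at the users. An unknown subset of the pooling users submits arbitrary sequences. Under \emph{detection}, the decoder may abort when someone lies, but must not output a poor reconstruction. Under \emph{correction}, it must succeed whenever the honest part of the pool is authorized.

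The answer depends on what the liars know.
\begin{itemize}
\item An \emph{oblivious} adversary knows the database and even the source, but not the noises of the honest users. Detection and correction are then both free (Theorem~\ref{th:obl}). This remains true for vector and non-Gaussian sources of finite variance observed in Gaussian noise, and the proof does not require knowing their region.
\item An \emph{omniscient} adversary also knows the honest observations. Suppose that any single user may be compromised. We find the exact detection region for every access structure and all noise variances when $D$ is below an explicit level (Theorem~\ref{th:det}). For equal variances and at most $f$ liars, we find it for every $D$ (Theorem~\ref{th:thr}). For correction at small $D$, with no indispensable user, our bounds differ by $O(D^2)$ bits (Theorem~\ref{th:cor}). We do not close this last gap.
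\end{itemize}

One might expect an omniscient liar to act like a missing user. It does more harm than that. A Wyner--Ziv decoder \cite{Wyner} uses its side information twice, first to identify a codeword in a bin and then to improve on that codeword by linear estimation. Lying weakens the first use as erasures would. At small distortion it also removes the second use completely, even if only one of many users lies, and no code can avoid this. There is a consequence for secrecy as well. If every set that is not authorized may eavesdrop, then at small distortion the least leakage compatible with detection is the leakage of storing the quantized source in the clear (Corollary~\ref{cor:clear}).

\subsection{Novelties and main challenges}
The main difficulties lie in the converse.
\begin{itemize}
\item The usual attack, which resamples the reports of the liars, shows only that they act as erasures. The optimal attack against a Gaussian code points the false reports against the decoder's residual error. We need an analogue for arbitrary codes, where that error is not Gaussian and the decoder is not linear. We obtain it from Talagrand's transport inequality. The attack leaves the law of the decoder's input exactly unchanged, so no test detects it.
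\item The non-Gaussian remainders in this construction need not be small. We show that they combine into a perfect square and can be dropped (Lemma~\ref{lem:key}). This is why the bounds are exact at positive distortion.
\item With unequal variances, the users whose removal matters most for the rate need not be those on whom the decoder relies most. We use different attacks for the two and connect them by the entropy power inequality (Lemma~\ref{lem:small}).
\end{itemize}
For achievability against an oblivious adversary, the difficulty is that there are no keys with which to authenticate reports. We let each observation audit the candidate reconstructions through Stein's unbiased risk estimate, which remains valid when the candidate depends on that same observation.

\subsection{Related works}
Secure lossy source coding with one decoder and one eavesdropper was solved in \cite{VP}, and its vector Gaussian form is treated in \cite{EU,XC}. Access structures were added in \cite{ZC}. Secret sharing from correlated observations is studied in \cite{RCK,MC}. The adversaries in these models are passive.

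Cheating in classical secret sharing goes back to \cite{MS,TW,RB}, and general adversary structures to \cite{HM}. Our rule of accepting a value approved by an authorized set follows the logic of Rabin and Ben-Or \cite{RB}, with statistical scores in place of authentication tags. The scores are due to Stein \cite{Stein}.

The closest work on active adversaries is by Kosut and Tong, who studied Byzantine sensors in lossless distributed coding \cite{KT08} and in the quadratic Gaussian CEO problem \cite{KT09}. For the latter they gave inner and outer bounds that do not coincide. That problem has rate-limited agents, no trusted encoder and no leakage constraint. The idea of making two distant sources explain the same reports, which we use in Section~\ref{sec:cor}, appears there. Remote source coding with a jammer is considered in \cite{BDP}, and estimation from corrupted samples without an encoder in robust statistics, e.g., \cite{DK}. The transport inequalities that we use are those of Talagrand \cite{Tal} and Fathi \cite{Fathi}. Transport methods have given converses for other networks in \cite{PW,BWO}. We know of no earlier exact characterization of Gaussian Wyner--Ziv coding with falsified side information, with or without secrecy.

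\subsection{Paper organization}
Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:main} states the results, and Section~\ref{sec:conv} proves the converses for the omniscient adversary. Section~\ref{sec:concl} concludes. The appendices contain the achievability proofs and the proof of Theorem~\ref{th:obl}.

\section{Notation}\label{sec:not}
We write $[x]^+=\max\{x,0\}$, $\log$ for the base-2 logarithm, $h$ for differential entropy, and $|x|$ for the Euclidean norm. For random vectors in $\bR^n$, we set
\[
\ip UV=\tfrac1n\E[U\cdot V],\qquad \|U\|^2=\ip UU .
\]
Orthogonality refers to this inner product. A standard Gaussian vector has norm one. Block-length superscripts are omitted.

\section{Problem Statement}\label{sec:prob}
The source $X\in\bR^n$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. User $\ell\in\cL=\{1,\dots,L\}$ observes $Y_\ell=X+N_\ell$, where $N_\ell$ has i.i.d.\ $\mathcal N(0,1/s_\ell)$ entries and $X,N_1,\dots,N_L$ are independent. For $\cJ\subseteq\cL$, put $Y_\cJ=(Y_\ell)_{\ell\in\cJ}$ and $s_\cJ=\sum_{\ell\in\cJ}s_\ell$. This sum is $\operatorname{tr}(\boldsymbol\Sigma_\cJ^{-1})$ in the notation of \cite{ZC}. For nonempty $\cJ$, a sufficient statistic for $X$ is
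\[
\bar Y_\cJ=\sum_{\ell\in\cJ}\frac{s_\ell}{s_\cJ}Y_\ell=X+\bar N_\cJ,
\qquad \|\bar N_\cJ\|^2=1/s_\cJ .
\]
Let $S=s_\cL$ and $s_{\min}=\min_\ell s_\ell$.

Three nonempty families of subsets of $\cL$ are given. The access structure $\bA$ is closed under supersets. The family $\bB$ of eavesdropping sets and the family $\bT$ of lying sets are closed under subsets and disjoint from $\bA$. The model of \cite{ZC} has $\bB=2^\cL\setminus\bA$ and $\bT=\{\emptyset\}$.

\begin{definition}
A code of length $n$ and rate $R$ consists of an encoder, possibly stochastic, that maps $X$ to a public index $M$ with at most $2^{nR}$ values, and a decoder $g_\cP$ for each pool $\cP\in\bA$. The decoder maps $M$ and one report from each user of $\cP$ to an output $\hat X\in\bR^n\cup\{\bot\}$, where $\bot$ means abort.
\end{definition}

In an \emph{attack} by $\cT\in\bT$, $\cT\subseteq\cP$, the users of $\cP\setminus\cT$ report their observations and the users of $\cT$ report arbitrary vectors $\tilde Y_\cT$. The decoder is not told $\cT$. The attack may be randomized and may depend on the code. It is \emph{oblivious} if $\tilde Y_\cT$ is generated from $(X,M,Y_\cT)$, and \emph{omniscient} if it is generated from $(X,M,Y_\cL)$.

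\begin{definition}\label{def:ach}
Fix $D>0$ and one of the two classes of attacks. A pair $(R,\Delta)$ is achievable if, for every $\delta>0$, there are codes of arbitrarily large length and rate at most $R+\delta$ such that
\[
\max_{\cB\in\bB}\tfrac1nI(X;M,Y_\cB)\le\Delta+\delta
\]
and the chosen requirement below holds for every pool $\cP$, every $\cT$ and every attack in the class.
\begin{itemize}
\item Detection: $\bP[\hat X\ne\bot,\ |X-\hat X|^2>n(D+\delta)]\le\delta$, and $\bP[\hat X=\bot]\le\delta$ when $\cT=\emptyset$.
\item Correction: $\bP[\hat X=\bot\text{ or }|X-\hat X|^2>n(D+\delta)]\le\delta$ whenever $\cP\setminus\cT\in\bA$.
\end{itemize}
The four resulting regions are denoted by $\cR^{\rm det}_{\rm obl}$, $\cR^{\rm cor}_{\rm obl}$, $\cR^{\rm det}_{\rm omn}$ and $\cR^{\rm cor}_{\rm omn}$. The passive region $\cR_{\rm pas}$ is defined by requiring only $\|X-\hat X\|^2\le D+\delta$ for every pool, with no attack and no abort.
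\end{definition}

\section{Main Results}\label{sec:main}
Let $b=\max_{\cB\in\bB}s_\cB$. For $p\in\bR$ and $u,a\ge0$, define
\begin{align*}
\psi(p,u)&=\frac12\log\frac{\max\{p,\sigma^{-2}\}+u}{\sigma^{-2}+u},\\
\cG(p,a)&=\Big\{(R,\Delta):\ R\ge\psi(p,a),\ \
\Delta\ge\tfrac12\log(1+\sigma^2b)+\psi\big(p,\max\{a,b\}\big)\Big\}.
\end{align*}
The region $\cG(p,a)$ is obtained by quantizing the source with precision (inverse distortion) $p$ and binning for side information of precision $a$. The relevant values of $a$ are
\begin{align*}
a_0&=\min\{s_\cA:\ \cA\in\bA\},\\
a_1&=\min\{s_{\cP\setminus\cT}:\ \cP\in\bA,\ \cT\in\bT,\ \cT\subseteq\cP\},\\
a_2&=\min\{s_{\cA\cap\cA'}:\ \cA,\cA'\in\bA,\ \cA\setminus\cA'\in\bT,\ \cA'\setminus\cA\in\bT\}.
\end{align*}
All three are positive because $\bT$ is disjoint from $\bA$. In this notation, the region of \cite[Theorem~1]{ZC} is $\cG(1/D-a_0,a_0)$. The term $-a_0$ in the first argument is the gain from linear estimation.

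\subsection{Results for General Access Structures}
\begin{theorem}\label{th:obl}
For every $D>0$,
\[
\cR^{\rm det}_{\rm obl}=\cR^{\rm cor}_{\rm obl}=\cR_{\rm pas}=\cG(1/D-a_0,a_0).
\]
The first two equalities hold for any i.i.d.\ source in $\bR^d$ with finite second moment, when $Y_\ell=X+N_\ell$ with independent nonsingular Gaussian noises and the distortion is the squared error.
\end{theorem}

For the omniscient adversary, define
\[
D_0=\frac{s_{\min}}{4S^2}.
\]

\begin{theorem}\label{th:det}
Suppose that $\bT$ contains every singleton. For every $D>0$,
\[
\cG(1/D,a_1)\subseteq\cR^{\rm det}_{\rm omn}\subseteq\cG(1/D-a_1,a_1).
\]
If $D<D_0$, then $\cR^{\rm det}_{\rm omn}=\cG(1/D,a_1)$.
\end{theorem}

\begin{theorem}\label{th:cor}
For every $D>0$,
\[
\cG(1/D,a_2)\subseteq\cR^{\rm cor}_{\rm omn}\subseteq\cG(1/D-a_2,a_2).
\]
Suppose further that $\bT$ contains every singleton, that every set of $L-1$ users is authorized, and that $D<D_0$. Then every $(R,\Delta)\in\cR^{\rm cor}_{\rm omn}$ satisfies
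\[
(R+\zeta,\Delta+\zeta)\in\cG(1/D,a_2),\qquad \zeta=\tfrac12\log\big(1+S^2D^2/2\big).
\]
\end{theorem}
Under these hypotheses $SD<1/8$, so $\zeta$ is less than $0.006$ bit.

\begin{corollary}\label{cor:clear}
Let $\bB=2^\cL\setminus\bA$, let $\bT$ contain every singleton, and let $D\le\sigma^2$. Every pair in $\cR^{\rm det}_{\rm omn}$ has $\Delta\ge\frac12\log(\sigma^2/D)$. If $D<D_0$, the least leakage is $\frac12\log\big(\sigma^2(1/D+b)\big)$, and it is attained by storing the quantized source without binning.
\end{corollary}
\begin{proof}
Removing one user from a minimal authorized set gives a set of $\bB$, so $a_1\le b$. The leakage bound in $\cG(p,a_1)$ is then $\frac12\log(\sigma^2(\max\{p,\sigma^{-2}\}+b))$, and Theorem~\ref{th:det} gives both values. By \eqref{eq:quant} in Appendix~\ref{app:ach}, the unbinned quantizer has this leakage.
\end{proof}

\subsection{Results for Threshold Adversaries}
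For users of equal quality, the detection region can be found at every distortion.

\begin{theorem}\label{th:thr}
Let $s_\ell=s$ for all $\ell$, and let $t$ be the size of a smallest authorized set. Let $\bT$ consist of all sets of at most $f$ users, where $1\le f<t$. Put $\varepsilon=f/t$, and note that $a_1=(t-f)s$. For every $D>0$,
\[
\cR^{\rm det}_{\rm omn}=\cG\big(1/D-\eta(D),\,a_1\big),
\qquad
\eta(D)=\Big(\big[\sqrt{a_1}-\sqrt{\varepsilon/D}\,\big]^+\Big)^2 .
\]
\end{theorem}

The quantity $\eta(D)$ is the precision that the side information still contributes to estimation. It would equal $a_1$ if the liars were merely absent. It is zero exactly when $D\le D_c=\varepsilon/a_1$. For $f=1$ and $t=L$, we have $D_c=s/(S(S-s))$, so $D_0$ in Theorem~\ref{th:det} cannot be improved by more than a constant factor in general. At zero rate and as $\sigma^2\to\infty$, the least distortion tends to $(1+\sqrt\varepsilon)^2/a_1$. Thus a fraction $\varepsilon$ of liars has an effect of order $\sqrt\varepsilon$.

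\begin{example}
Let $\sigma^2=2$, $s=1$, $t=4$, $f=1$ and $D=0.1$. Against a passive or an oblivious adversary, the least rate is $0.576$. Tolerating one missing user needs $0.757$. Detecting one omniscient liar needs $0.945$.
\end{example}

\section{Converse Proofs of Theorems~\ref{th:det}--\ref{th:thr}}\label{sec:conv}
Section~\ref{sec:outer} reduces each converse to a bound on one conditional entropy power. Section~\ref{sec:attack} constructs the attacks. The remaining subsections apply them.

\subsection{A General Outer Region}\label{sec:outer}
Fix a code. Let $Z_u$ be $\sqrt u\,X$ plus an independent standard Gaussian vector, and set
\[
\ep(u)=\frac{2^{2h(X|M,Z_u)/n}}{2\pi e},\qquad
\mm(u)=\big\|X-\E[X|M,Z_u]\big\|^2 .
\]
Then $0<\ep(u)\le\mm(u)$. By sufficiency, conditioning on $Y_\cJ$ gives the same values as conditioning on $Z_{s_\cJ}$.

\begin{lemma}\label{lem:ent}
For $u\le u'$,
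\begin{equation}\label{eq:ent}
1+(u'-u)\,\ep(u)\le\frac{\ep(u)}{\ep(u')}\le1+(u'-u)\,\mm(u).
\end{equation}
In particular, $1/\ep(u)-u$ is nondecreasing. If $1/\ep(a)\ge p+a$, then the rate and the leakage of the code form a pair in $\cG(p,a)$.
\end{lemma}
\begin{proof}
The ratio in \eqref{eq:ent} equals $2^{2I(X;Z'|M,Z_u)/n}$, where $Z'$ is a further observation with independent noise and precision $u'-u$. The lower bound is the conditional entropy power inequality, and the upper bound is the Gaussian maximum entropy bound \cite{EGK}.

Next, $\frac1nI(X;M|Z_u)=-\frac12\log\big((\sigma^{-2}+u)\ep(u)\big)$. This quantity is nonnegative, and it is nonincreasing in $u$ by degradedness. Under the hypothesis it is at least $\psi(p,u)$ for every $u\ge a$. The rate is at least $\frac1nI(X;M|Z_a)$, and the leakage equals $\frac12\log(1+\sigma^2b)+\frac1nI(X;M|Z_b)$.
\end{proof}

We pass from probabilities to expectations by \emph{clipping}. Replace $\bot$ by $0$, and project the output on the ball of radius $K\sqrt n$, with $K=\delta^{-1/4}$. Consider any attack under which the original decoder aborts or exceeds distortion $D+\delta$ with probability at most $2\delta$. The clipped output satisfies
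\begin{equation}\label{eq:clip}
\|X-\hat X\|^2\le D+\delta+8K^2\delta+4\,\E\Big[\tfrac{|X|^2}n\,\mathbf 1\{|X|^2>K^2n\}\Big].
\end{equation}
The variables $|X|^2/n$ are uniformly integrable, so the right side tends to $D$ as $\delta\to0$, uniformly in $n$. All our bounds are continuous in $D$, and the condition $D<D_0$ is open. In the rest of this section we therefore use clipped decoders and write $D$ for the right side of \eqref{eq:clip}.

\subsection{Attacks That Cannot Be Detected}\label{sec:attack}
Fix a pool $\cP$, and let $\hat X=g_\cP(M,Y_\cP)$ be the clipped output when all users are honest.

\begin{definition}
Let $\cT\subset\cP$ and $\cH=\cP\setminus\cT$. The decoder is $\cT$-stable if $\|X^*-\hat X\|^2\le D$ for every random vector $X^*$, on any extension of the probability space, such that $(X^*,M,Y_\cH)$ has the law of $(X,M,Y_\cH)$.
\end{definition}

Given such an $X^*$, the conditional law of $Y_\cT$ given $(X^*,M,Y_\cH)$ defines an omniscient attack. Under it, $(X,M,Y_\cH,\tilde Y_\cT)$ has the law of $(X^*,M,Y_\cH,Y_\cT)$. The decoder's input thus has its honest law, and the decoder aborts with probability at most $\delta$. By \eqref{eq:clip}, detection implies $\cT$-stability for every $\cT\in\bT$ contained in $\cP$. Correction implies it when, in addition, $\cP\setminus\cT\in\bA$.

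We construct $X^*$ from two transport inequalities. Let $\gamma_n$ be the standard Gaussian law, $W_2$ the quadratic Wasserstein distance, and $\mathrm{KL}$ the relative entropy in nats. Talagrand \cite{Tal} proved that
\[
W_2^2(Q,\gamma_n)\le2\,\mathrm{KL}(Q\|\gamma_n).
\]
Fathi \cite{Fathi} proved that, if $Q$ has mean zero, then
\[
W_2^2(Q,Q')\le2\,\mathrm{KL}(Q\|\gamma_n)+2\,\mathrm{KL}(Q'\|\gamma_n).
\]

\begin{lemma}\label{lem:tr}
Let $W=(M,Y_\cJ)$ and $U=X-\E[X|W]$. From $(W,U)$ and independent randomness, one can generate
\begin{enumerate}
\item a standard Gaussian vector $\Theta$, independent of $W$, with $\ip U\Theta\ge\sqrt{\ep(s_\cJ)}$;
\item a vector $U'$ such that $(W,U')$ has the law of $(W,U)$ and $\ip U{U'}\le-\ep(s_\cJ)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on a value of $W$. Let $\ep_W$ be the entropy power of the conditional law of $U$, and let $Q$ be the conditional law of $U/\sqrt{\ep_W}$. Then $Q$ has mean zero and the same entropy as $\gamma_n$, so
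\[
2\,\mathrm{KL}(Q\|\gamma_n)=\int|x|^2\,dQ-n .
\]
Expanding the square in Talagrand's inequality shows that an optimal coupling has $\E[U\cdot\Theta|W]\ge n\sqrt{\ep_W}$. Fathi's inequality, applied to $Q$ and its reflection through the origin, gives in the same way a coupling with $\E[U\cdot(-U')|W]\ge n\,\ep_W$. Optimal couplings can be chosen measurably in $W$ \cite[Corollary~5.22]{Villani}. Finally, $\log\ep(s_\cJ)=\E\log\ep_W$, so Jensen's inequality gives both claims.
\end{proof}

The reliance of the decoder on user $\ell$ is measured by $d_\ell=\ip{\hat X}{N_\ell}$. For a set $\cJ$, put $d_\cJ=\ip{\hat X}{\bar N_\cJ}$, which is a weighted average of $(d_\ell)_{\ell\in\cJ}$.

\begin{lemma}\label{lem:key}
Let the decoder be $\cT$-stable, with $\cT$ and $\cH=\cP\setminus\cT$ nonempty, and let $m=\mm(s_\cH)$. There are $\rho\ge\sqrt{\ep(s_\cH)}$ and $\beta\in\bR$ such that, with $w=\sqrt{\beta^2+s_\cT d_\cT^2}$, every $\lambda\ge0$ satisfies
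\begin{align}
D+\lambda^2/s_\cH&\ge(1+\lambda)^2\rho^2+2\rho w+w^2-2\lambda(d_\cH+\rho\beta),\label{eq:k1}\\
D+\lambda^2/s_\cH&\ge(1+2\lambda)m+\lambda^2\rho^2-2\lambda(d_\cH+\rho\beta).\label{eq:k2}
\end{align}
In particular, $m\le D$.
\end{lemma}
\begin{proof}
Let $W=(M,Y_\cH)$ and $\mu=\E[X|W]$, and define
\[
U=X-\mu,\qquad G=\hat X-\E[\hat X|W],\qquad C=\mu-\E[\hat X|W].
\]
The vectors $U$ and $G$ are orthogonal to every square-integrable function of $W$, and $\|U\|^2=m$.

\emph{Step 1: the bias $C$.} The vector $F=\bar Y_\cH-\mu$ is a function of $W$, and $\bar N_\cH=F-U$. Hence
\[
\|F\|^2=1/s_\cH-m,\qquad \ip U{\bar N_\cH}=-m,\qquad \ip G{\bar N_\cH}=-\ip UG .
\]
Since $C=X-U-\hat X+G$ and $\ip X{\bar N_\cH}=0$, we get
\[
\ip CF=\ip C{\bar N_\cH}=m-d_\cH-\ip UG .
\]
Expanding $\|C-\lambda F\|^2\ge0$ gives
\begin{equation}\label{eq:bias}
\|C\|^2\ge(2\lambda+\lambda^2)m-\lambda^2/s_\cH-2\lambda\big(d_\cH+\ip UG\big).
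\end{equation}

\emph{Step 2: Gaussian components.} Take $\Theta$ from Lemma~\ref{lem:tr}, and let $\Xi=\sqrt{s_\cT}\,\bar N_\cT$. The vector $\Xi$ is standard Gaussian and independent of $(W,U,\Theta)$. Set $\rho=\ip U\Theta$ and $\beta=\ip G\Theta$, and note that $\ip G\Xi=\sqrt{s_\cT}\,d_\cT$. Define
\[
\Theta^*=-\big(\beta\Theta+\sqrt{s_\cT}\,d_\cT\,\Xi\big)/w,
\]
with $\Theta^*=\Theta$ if $w=0$. Then $\Theta^*$ is standard Gaussian and independent of $W$, and
\[
U=\rho\Theta+U_\perp,\qquad G=-w\Theta^*+G_\perp,
\]
where $U_\perp$ and $G_\perp$ are orthogonal to both $\Theta$ and $\Xi$. With $r=\|U_\perp\|$, it follows that
\begin{equation}\label{eq:ug}
m=\rho^2+r^2,\qquad \ip UG\le\rho\beta+r\|G_\perp\|.
\end{equation}

\emph{Step 3: the aligned attack.} Generate $U^*$ from $(W,\Theta^*)$ using the conditional law of $U$ given $(W,\Theta)$. Then $(W,\Theta^*,U^*)$ has the law of $(W,\Theta,U)$. Thus $U^*=\rho\Theta^*+U^*_\perp$, where $U^*_\perp$ is orthogonal to $\Theta^*$ and has norm $r$. Put $\xi=\|U^*_\perp-G_\perp\|$. Stability applies to $X^*=\mu+U^*$ and gives
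\[
D\ge\|C+U^*-G\|^2=\|C\|^2+(\rho+w)^2+\xi^2 .
\]
The triangle inequality gives $\|G_\perp\|\le r+\xi$. Substituting \eqref{eq:bias} and \eqref{eq:ug}, we obtain
\begin{align*}
D+\lambda^2/s_\cH
&\ge(2\lambda+\lambda^2)(\rho^2+r^2)-2\lambda(d_\cH+\rho\beta+r^2+r\xi)+(\rho+w)^2+\xi^2\\
&=(1+\lambda)^2\rho^2+2\rho w+w^2-2\lambda(d_\cH+\rho\beta)+(\lambda r-\xi)^2 .
\end{align*}
This proves \eqref{eq:k1}.

\emph{Step 4: the resampling attack.} Now draw $X^*$ from the law of $X$ given $W$, conditionally independently of $\hat X$. Stability gives $D\ge\|C\|^2+m+\|G\|^2$. By \eqref{eq:bias} and \eqref{eq:ug},
\[
D+\lambda^2/s_\cH\ge(1+\lambda)^2m-2\lambda(d_\cH+\rho\beta)-2\lambda r\|G\|+\|G\|^2 .
\]
The last two terms sum to at least $-\lambda^2r^2=-\lambda^2(m-\rho^2)$, which proves \eqref{eq:k2}. Taking $\lambda=0$ gives $m\le D$.
\end{proof}

\subsection{When Users Have Equal Noise Variances}
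We prove the converse of Theorem~\ref{th:thr}. Take an authorized pool $\cP$ of size $t$, and let $\cT$ consist of its $f$ users with the largest $d_\ell$. Then $d_\cH\le d_\cT$, $s_\cH=a_1$, and $1/s_\cH+1/s_\cT=1/(\varepsilon a_1)$. Apply Lemma~\ref{lem:key}, and let $k=\sqrt{\rho^2+1/s_\cT}$. By the Cauchy--Schwarz inequality,
\[
d_\cH+\rho\beta\le d_\cT+\rho\beta\le wk .
\]
Minimizing the resulting form of \eqref{eq:k1} over $w\ge0$ gives
\begin{equation}\label{eq:sym}
D+\lambda^2/a_1\ge(1+\lambda)^2\rho^2-\big([\lambda k-\rho]^+\big)^2
\qquad\text{for all }\lambda\ge0 .
\end{equation}
Since $\ep(a_1)\le\rho^2$, Lemma~\ref{lem:ent} shows that it suffices to prove
\begin{equation}\label{eq:goal}
1/\rho^2\ge1/D-\eta(D)+a_1 .
\end{equation}

First let $D\le\varepsilon/a_1$, so that $\eta(D)=0$. Take $\lambda=a_1D\le\varepsilon$. If \eqref{eq:goal} fails, then $\rho^2>D/(1+\lambda)$, and
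\[
\lambda^2k^2-\rho^2=\frac{\lambda^2}{s_\cT}-(1-\lambda^2)\rho^2
<\frac{\lambda^2}{s_\cT}-(1-\lambda)D=D\Big(\frac\lambda\varepsilon-1\Big)\le0 .
\]
Then \eqref{eq:sym} reads $(1+\lambda)D\ge(1+\lambda)^2\rho^2$, a contradiction.

Now let $D>\varepsilon/a_1$. Replacing $[\lambda k-\rho]^+$ by $\lambda k-\rho$ only weakens \eqref{eq:sym}, and gives
\[
D\ge2\lambda\rho(\rho+k)-\frac{\lambda^2}{\varepsilon a_1}.
\]
Maximizing over $\lambda$ yields $D\ge\varepsilon a_1\rho^2(\rho+k)^2$. With $z=\sqrt{D/(\varepsilon a_1)}$, this says that $z-\rho^2\ge\rho k$, which is equivalent to $z^2\ge\rho^2(2z+1/s_\cT)$. Therefore, for any $D>0$,
\begin{equation}\label{eq:equiv}
D\ge\varepsilon a_1\rho^2(\rho+k)^2
\iff
\frac1{\rho^2}\ge\frac{1-\varepsilon}D+2\sqrt{\frac{\varepsilon a_1}D}
=\frac1D+a_1-\Big(\sqrt{a_1}-\sqrt{\varepsilon/D}\Big)^2 .
\end{equation}
For $D>\varepsilon/a_1$, this is \eqref{eq:goal}. \hfill$\square$

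\subsection{When Users Have Arbitrary Noise Variances}
\begin{lemma}\label{lem:small}
Let $\cT$ and $\cH=\cP\setminus\cT$ be nonempty. Suppose that the decoder is $\cT$-stable and $\{\ell\}$-stable for every $\ell\in\cP$. If $D\le D_0$, then $1/\ep(s_\cH)\ge1/D+s_\cH$.
\end{lemma}
\begin{proof}
There are at least two users, so $x=SD\le1/8$. Put
\[
\lambda=s_\cH D\le x,\qquad q=\frac D{1+\lambda},\qquad d=\max_{\ell\in\cP}d_\ell .
\]
Then $1/q=1/D+s_\cH$ and $D+\lambda^2/s_\cH=(1+\lambda)^2q$. Suppose, for a contradiction, that $\ep(s_\cH)>q$.

Apply Lemma~\ref{lem:key} to $\cT$. Since $\beta\le w$ and $d_\cH\le d$, inequality \eqref{eq:k1} gives
\begin{equation}\label{eq:pen}
(1+\lambda)^2(q-\rho^2)\ge2(1-\lambda)\rho w-2\lambda d .
\end{equation}
The left side is negative. Hence $d>0$ and $\rho\beta\le\rho w\le\lambda d/(1-\lambda)$. Inserting this and $\rho^2>q$ in \eqref{eq:k2} gives
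\[
m-q\le\frac{2\lambda d}{(1-\lambda)(1+2\lambda)}\le2\lambda d .
\]
The upper bound in \eqref{eq:ent} now yields
\begin{equation}\label{eq:top}
\frac1{\ep(s_\cP)}\le\frac{1+s_\cT m}q
\le\frac1D+s_\cP+2s_\cH s_\cT(1+\lambda)d
\le\frac1D+s_\cP+S^2d .
\end{equation}
The first inequality in \eqref{eq:top}, together with $m\le D$, also gives $\ep(s_\cP)\ge D/(1+x)^2$.

Next apply Lemma~\ref{lem:key} to a singleton $\{\ell\}$ with $d_\ell=d$, and mark the corresponding quantities by primes. By \eqref{eq:top} and the monotonicity of $1/\ep(u)-u$,
\[
\frac1{\rho'^2}\le\frac1{\ep(s_{\cH'})}\le\frac1{q'}+S^2d .
\]
Hence $\rho'^2\ge q'-q'^2S^2d$, that is, $(1+\lambda')^2(q'-\rho'^2)\le x^2d$. On the other hand,
\[
w'\ge\sqrt{s_{\min}}\,d,\qquad \rho'\ge\sqrt{\ep(s_\cP)}\ge\frac{\sqrt D}{1+x}.
\]
Substituting these bounds in the primed version of \eqref{eq:pen} and dividing by $d$, we obtain
\[
2\,\frac{1-x}{1+x}\sqrt{s_{\min}D}\le2x+x^2 .
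\]
But $D\le D_0$ means that $\sqrt{s_{\min}D}\ge2x$. The left side is then at least $28x/9$, and the right side is at most $17x/8$. This is the desired contradiction.
\end{proof}

To prove the converse of Theorem~\ref{th:det}, choose $(\cP,\cT)$ attaining $a_1$. The set $\cT$ is nonempty because $\bT$ contains the singletons. Lemma~\ref{lem:key} gives $\ep(a_1)\le\mm(a_1)\le D$ for every $D$. Lemma~\ref{lem:small} gives $1/\ep(a_1)\ge1/D+a_1$ when $D<D_0$. Lemma~\ref{lem:ent} turns these into the two outer regions. \hfill$\square$

\subsection{When Lies Must Be Corrected}\label{sec:cor}
We prove the converse of Theorem~\ref{th:cor}. Write $a=a_2$. Choose $\cA,\cA'$ attaining $a$, and let $\cJ=\cA\cap\cA'$. Take $U'$ from Lemma~\ref{lem:tr}, and set $X'=\E[X|M,Y_\cJ]+U'$. Then
\[
\|X-X'\|^2\ge2\mm(a)+2\ep(a).
\]
In the pool $\cA\cup\cA'$, let the users of $\cA$ report their observations. Let each user $\ell\in\cA'\setminus\cA$ report $X'$ plus a fresh copy of $N_\ell$.

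These reports arise from an attack by $\cA'\setminus\cA$ with source $X$. They also arise from an attack by $\cA\setminus\cA'$ with source $X'$, because $X'$, $M$ and the reports of $\cA'$ have the honest joint law. The output is therefore within $\sqrt D$ of both $X$ and $X'$ in the norm $\|\cdot\|$. By the triangle inequality,
\begin{equation}\label{eq:two}
\mm(a)+\ep(a)\le2D .
\end{equation}
In particular $\ep(a)\le D$, and Lemma~\ref{lem:ent} gives the outer region for every $D$.

Under the additional hypotheses, the decoder of the pool $\cL$ is $\{\ell\}$-stable for every $\ell$. Lemma~\ref{lem:small} with $\cT$ a singleton, followed by the monotonicity of $1/\ep(u)-u$, gives $\ep(S)\le D/(1+SD)$. Put $u=S-a$. By \eqref{eq:ent} and \eqref{eq:two},
\[
\ep(a)\le\frac D{1+SD}\Big(1+u\big(2D-\ep(a)\big)\Big).
\]
Solving for $\ep(a)$ gives
\[
\frac1{\ep(a)}\ge\frac1D+\frac a{1+2uD}=p+a,
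\qquad\text{where}\quad p=\frac1D-\frac{2auD}{1+2uD}.
\]
Hence $(R,\Delta)\in\cG(p,a)$. For every $c\ge a$ we have $p+c\ge1/D$, so
\[
\psi(1/D,c)-\psi(p,c)\le\tfrac12\log(1+2auD^2)\le\zeta,
\]
where the last step uses $au\le S^2/4$. \hfill$\square$

\section{Conclusion}\label{sec:concl}
The cost of lying users in secure Gaussian source coding depends on whether they can see the honest observations. If they cannot, the passive region survives unchanged. If they see everything and any user may lie, then at small distortion detection forces the decoder to give up the whole estimation gain of its side information. Two questions remain open for the omniscient adversary: the detection region for unequal variances when $D\ge D_0$, and the exact correction region.

\appendices
\section{Achievability Proofs of Theorems~\ref{th:det}--\ref{th:thr}}\label{app:ach}
\subsection{The Encoder}
All three theorems use a standard quantize-and-bin encoder. Fix $p$, $a$ and $\delta>0$, and let $v_0=1/\max\{p,\sigma^{-2}\}$. By the Gaussian rate-distortion theorem, there is a finite quantizer $Q$ of some block length $n_0$ with expected distortion $v\le v_0$ and
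\[
H(Q)/n_0\le\tfrac12\log(\sigma^2/v_0)+\delta .
\]
The maximum entropy bound gives $I(Q;Z_u)/n_0\ge\frac12\log\frac{1+u\sigma^2}{1+uv_0}$. Therefore
\begin{equation}\label{eq:quant}
H(Q|Z_u)/n_0\le\psi(p,u)+\delta\qquad\text{for all }u\ge0 .
\end{equation}

Apply $Q$ to many blocks, and call the concatenated output $V$. Let $M$ be a Slepian--Wolf bin index of $V$ of rate $\psi(p,a)+2\delta$ \cite{EGK}. As the number of blocks grows, $|X-V|^2/n\to v$ in probability. Every set $\cJ$ with $s_\cJ\ge a$ has a decoder $\phi_\cJ$ that recovers $V$ from $(M,Y_\cJ)$ with probability tending to one.

For $\cB\in\bB$, we have $I(X;M,Y_\cB)\le I(X;Z_b)+H(M|Z_b)$. Moreover,
\[
H(M|Z_b)\le\min\{H(M),H(V|Z_b)\}\le n\big(\psi(p,\max\{a,b\})+2\delta\big).
\]
The rate and the leakage are thus at most $2\delta$ above the corner of $\cG(p,a)$. It remains to specify the decoders. We work on the event that every $\phi_\cJ$ is correct on the true observations. This event does not depend on the attack.

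\subsection{Decoders for Theorems~\ref{th:det} and \ref{th:cor}}
Take $p=1/D$, so that $V$ itself is an acceptable output.

For detection, take $a=a_1$. Run $\phi_{\cP\setminus\cT}$ on the reports for every $\cT\in\bT$ contained in $\cP$. Output the common value if all results agree, and abort otherwise. One of these sets is honest, so any output equals $V$. Without an attack, all results agree.

For correction, take $a=a_2$. Call $\cA\subseteq\cP$ admissible if $\cA\in\bA$ and $\cP\setminus\cA\in\bT$. Any two admissible sets satisfy $s_{\cA\cap\cA'}\ge a_2$. Look for an admissible $\cA$ such that the results of $\phi_{\cA\cap\cA'}$ agree over all admissible $\cA'$, and output their common value. The honest set $\cH$ is such a set. For any such set $\cA$, the choice $\cA'=\cH$ shows that the common value is $V$.

\subsection{Decoder for Theorem~\ref{th:thr}}
Take $p=1/D-\eta(D)$ and $a=a_1$. The decoder uses only $t$ fixed users of the pool. It first recovers $V$ or aborts, by comparing the results of all their subsets of size $t-f$.

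If $v<D_c=\varepsilon/a_1$, it outputs $V$. This suffices: either $D\ge D_c>v$, or $\eta(D)=0$ and $v\le1/p=D$.

Suppose now that $v\ge D_c$. Let $E_\ell$ be the report of user $\ell$ minus $V$. The decoder checks that $E_\ell\cdot E_j/n$ is within a small tolerance of $v+\mathbf 1\{\ell=j\}/s$ for all $\ell,j$, and aborts if not. Honest reports pass with probability tending to one. The output is
\[
\hat X=V+\frac\kappa t\sum_\ell E_\ell ,
\]
with $\kappa\ge0$ chosen below.

Enlarge the set of liars to a set $\cT$ of exactly $f$ of the $t$ users, and let $\cH$ be the rest. Let $\bar E_\cT$ and $\bar E_\cH$ be the corresponding averages, and let $E_0=X-V$. By the test and the law of large numbers, the Gram matrix of $(E_0,\bar E_\cH,\bar E_\cT)/\sqrt n$ is, with high probability whenever the decoder accepts, close to
\[
\begin{pmatrix}v&v&*\\ v&v+1/a_1&v\\ {*}&v&v+1/s_\cT\end{pmatrix},
\]
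where the adversary controls the entry $*$. By compactness, it is enough to bound the error when the other entries are exact.

Put $\rho^2=1/(1/v+a_1)$ and $k^2=\rho^2+1/s_\cT$. Both $E_0$ and $\bar E_\cT$ have projection $a_1\rho^2\bar E_\cH$ on $\bar E_\cH$. Their orthogonal remainders have lengths $\rho\sqrt n$ and $k\sqrt n$. The error vector is $E_0-\kappa(1-\varepsilon)\bar E_\cH-\kappa\varepsilon\bar E_\cT$. With $w=\kappa\varepsilon k$, its projection on $\bar E_\cH$ is $a_1(\rho^2-wk)\bar E_\cH$, and its remainder has length at most $(\rho+w)\sqrt n$. Therefore
\[
\frac{|X-\hat X|^2}n\le\frac{(\rho^2-wk)^2}{1/a_1-\rho^2}+(\rho+w)^2 .
\]
Choose $w=\rho\big(\varepsilon a_1k(\rho+k)-1\big)$. This is nonnegative, because $\varepsilon a_1k(\rho+k)$ increases with $v$ and equals one at $v=D_c$. The bound becomes $\varepsilon a_1\rho^2(\rho+k)^2$. Since $1/\rho^2\ge p+a_1$, it is at most $D$ by \eqref{eq:equiv}. \hfill$\square$

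\section{Proof of Theorem~\ref{th:obl}}
Clipping, as in \eqref{eq:clip}, shows that both oblivious regions are contained in $\cR_{\rm pas}$. That argument uses only the finiteness of the second moment.

For the reverse inclusions, take a passive code of length $n_0$ with expected distortion at most $D+\delta$ for each $\cA\in\bA$. For each value of the index, approximate its decoders in mean square by smooth functions of compact support. This gives decoders $\hat x_\cA$ that are bounded, have bounded derivatives, and have expected distortion at most $D+2\delta$. Use the code on $J$ independent blocks, so that $n=Jn_0$. The rate and the leakage per symbol are unchanged.

Given the reports $\tilde Y_\cP$, the new decoder computes a candidate $\hat X_\cA$, block by block, for each authorized $\cA\subseteq\cP$. For each $\ell\in\cP$, it also computes the score
\[
\Lambda_{\ell,\cA}=\frac1n\sum_{j=1}^J\Big(|\tilde Y_{\ell,j}-\hat X_{\cA,j}|^2-\frac{n_0}{s_\ell}
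+\frac2{s_\ell}\operatorname{div}_\ell\hat x_\cA(M_j,\tilde Y_{\cA,j})\Big).
\]
Here $j$ indexes the blocks. The divergence is taken with respect to the report of user $\ell$, and is zero if $\ell\notin\cA$. Say that $\ell$ approves $\cA$ if $\Lambda_{\ell,\cA}\le D+4\delta$. The decoder outputs a candidate whose approvers form an authorized set, and aborts if there is none.

Let $\ell$ be honest. The $j$th summand minus $|X_j-\hat X_{\cA,j}|^2$ equals
\begin{equation}\label{eq:sure}
|N_{\ell,j}|^2-\frac{n_0}{s_\ell}+2N_{\ell,j}\cdot(X_j-\hat X_{\cA,j})+\frac2{s_\ell}\operatorname{div}_\ell\hat x_\cA .
\end{equation}
Condition on $X$, $M$ and the reports of all other users. Because the attack is oblivious, $N_\ell$ is independent of these. The terms \eqref{eq:sure} are then independent across blocks. They have mean zero by Gaussian integration by parts \cite{Stein}. Their variances are at most a constant times $1+|X_j|^2$, and the constant does not depend on the attack. Hence
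\[
\E\Big[\big(\Lambda_{\ell,\cA}-|X-\hat X_\cA|^2/n\big)^2\Big]=O(1/J)
\]
uniformly over attacks. With probability tending to one, every honest score is within $\delta$ of the true distortion of its candidate.

An authorized set of approvers is not contained in $\cT$, so it includes an honest user. Any output therefore has distortion at most $D+5\delta$. If $\cP\setminus\cT$ is authorized, its candidate has distortion at most $D+3\delta$ with high probability, by the law of large numbers. All users of $\cP\setminus\cT$ then approve it, and the decoder does not abort. This proves detection and correction together.

The argument did not use the law of the source. For a source in $\bR^d$ with noise covariances $\Sigma_\ell$, replace $n_0/s_\ell$ by $n_0\operatorname{tr}\Sigma_\ell$, and $s_\ell^{-1}\operatorname{div}_\ell\hat x_\cA$ by $\operatorname{tr}\big((I_{n_0}\otimes\Sigma_\ell)\nabla_\ell\hat x_\cA\big)$.

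Finally, for the scalar Gaussian source, $\cR_{\rm pas}=\cG(1/D-a_0,a_0)$ is \cite[Theorem~1]{ZC} when $\bB=2^\cL\setminus\bA$. For any $\bB$, the converse follows from $\ep(a_0)\le\mm(a_0)\le D+\delta$ and Lemma~\ref{lem:ent}. For achievability, use the encoder of Appendix~\ref{app:ach} with $p=1/D-a_0$ and $a=a_0$. The estimate
\[
V+\frac{vs_\cA}{1+vs_\cA}(\bar Y_\cA-V)
\]
has distortion converging in probability to $1/(1/v+s_\cA)\le D$, and clipping gives the bound in expectation. \hfill$\square$

\end{document}
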